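\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Sk}{\mathsf{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\bm{1}}
\newcommand{\e}{\bm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{On Lossless Preconditioning in Graph Disaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph disaggregation, vertices are replaced by connected graphs of small degree. Hu, Urschel, and Zikatanov showed that a preconditioner for the disaggregated Laplacian yields one for the original Laplacian, at the price of a factor $1+\epsilon$ in the condition number and internal edge weights that grow like $1/\epsilon$. We remove this loss by choosing the local graphs and taking a weighted average over each of them. Every connected graph with positive weights and $d_v$ edges at each vertex $v$ has a disaggregation with positive weights, maximum degree three, and $O(\sum_v d_v^{3/2})$ vertices, from which every symmetric positive definite preconditioner transfers with no increase in condition number. The internal weights may be taken arbitrarily small. The exponent $3/2$ is optimal: for every tree, a bounded-degree disaggregation with positive weights and this transfer property has $\Omega(\sum_v d_v^{3/2}/\sqrt{\log 2d_v})$ vertices.
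\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50; 65F08; 68R10

\section{Introduction}

A small number of vertices of very high degree can dominate the communication in a parallel computation with a graph Laplacian. Such vertices are typical of networks whose degrees follow a power law. Kuhlemann and Vassilevski \cite{KV} proposed to replace each of them by a connected local graph and to distribute its edges over that graph. This operation is called disaggregation. It turns the Laplacian $A$ into a larger Laplacian $A_D$ with shorter rows, and one would like to solve equations in $A$ by working with $A_D$.

Hu, Urschel, and Zikatanov \cite{HUZ} justified this approach. From a preconditioner $B_D$ for $A_D$, they form a preconditioner $B$ for $A$ by averaging over the local graphs. Their main theorem \cite[Lemma 7 and Theorem 12]{HUZ} is the estimate
\begin{equation}\label{eq:old}
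\kappa(BA)\le(1+\epsilon)\,\kappa(B_DA_D),
\end{equation}
valid when the internal weights exceed an explicit multiple of $1+\epsilon^{-1}$.

Lee, Peng, and Spielman \cite[Section 7.1]{LPS} split vertices into heavily weighted cliques or expanders, and approximate $A$ by a Schur complement of $A_D$. In their work, as in \eqref{eq:old}, the error bound vanishes only in the limit of infinite weights. An exact degree reduction is known for Laplacians over $\mathbb{Z}_p$ \cite{CGHPW}, where there is no sign condition on the weights. We are not aware of an earlier exact result for positive weights and bounded degree, or of a lower bound on its cost.

We prove that, for suitable local graphs of maximum degree three and suitable weighted averages, \eqref{eq:old} holds with $\epsilon=0$. The weights are positive and finite, and the internal ones may be multiplied by any common positive factor. A vertex with $d$ edges is replaced by $O(d^{3/2})$ vertices. When the original graph is a tree, we show that this size is necessary up to a factor $O(\sqrt{\log d})$, whatever bounded-degree local graphs, positive weights, and averages are used.

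We begin with a single vertex, and determine up to that factor the size of the smallest bounded-degree network that is electrically equivalent to a star. We then split all vertices, and express $A_D^+$ in terms of flows on the original graph. The last section gives a condition number estimate for arbitrary disaggregations, which contains \eqref{eq:old}, and then our main result, Theorem~\ref{thm:main}.

\section{Splitting One Vertex}

All graphs are finite, simple, and undirected, with positive edge weights $\omega_e$. The \emph{degree} of a vertex is the number of its edges, and the resistance of an edge is $1/\omega_e$. We write $\e_i$ for a coordinate vector, $\one$ for the all-ones vector, and $L^+$ for the pseudoinverse of $L$.

Let $\HH$ be connected, with Laplacian $L$. The energy of a flow $f$ is $\mathcal E(f)=\sum_e f_e^2/\omega_e$. Thomson's principle \cite{DS} states that, for $\bm b\perp\one$, the number $\langle L^+\bm b,\bm b\rangle$ is the least energy of a flow with net outflow $\bm b$. If $\bm b$ is supported on a set $T$, this number equals $\langle\Lambda^+\bm b,\bm b\rangle$, where $\Lambda$ is the Schur complement of $L$ on $T$. One computes $\Lambda\bm\varphi$ by extending $\bm\varphi$ harmonically off $T$, applying $L$, and restricting to $T$.

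We call distinct vertices $0,1,\dots,k$ of $\HH$ \emph{star-like} if there is a number $\beta$ such that
\begin{equation}\label{eq:starlike}
\langle L^+(\e_i-\e_0),\e_j-\e_0\rangle=\beta,\qquad 1\le i<j\le k.
\end{equation}
The leaves of a weighted star have this property, as do the vertices of an unweighted clique. We want to achieve it with bounded degree.

\subsection{A construction}

We start from a network of large degree that has adjustable weights, and replace each vertex by a binary tree. A group of symmetries confines the resulting error to a space on which the adjustable weights can cancel it. The following standard fact supplies the trees.

\begin{lemma}\label{lem:tree}
An action of a finite $2$-group $\mathcal G$ on a nonempty finite set $X$ extends to an action on a rooted binary tree with leaf set $X$.
\end{lemma}

\begin{proof}
We identify each node with the set of leaves below it and use induction on $|X|$. The case $|X|=1$ is trivial. If the action is not transitive, split $X$ into two nonempty invariant sets and join their trees under a new root. If it is transitive, a point stabilizer lies in a maximal subgroup $\mathcal G'$, which is normal of index two. This subgroup has two orbits, $X'$ and $gX'$, where $g\notin\mathcal G'$. Join a $\mathcal G'$-invariant tree on $X'$ and its image under $g$.
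\end{proof}

Let $q\ge2$ be a power of two. We define a graph $\Sk$ whose vertices are the $q^2$ \emph{points} $(x,y)\in\F_q^2$, the $q^2$ \emph{lines} $y=bx+c$, and the $q$ \emph{columns} $\{x\}\times\F_q$. Its edges are the following, where $a$ ranges over $\F_q\setminus\{0\}$.
\begin{itemize}
\item Each point is joined with weight $1$ to its column and to each of the $q$ lines through it.
\item The columns $x$ and $x+a$ are joined with weight $s_a$.
\item The points $(x,y)$ and $(x,y+a)$ are joined with weight $t_a$.
\end{itemize}
The graph $\Sk$ is connected, it has at most $2q^3$ edges, and its degrees lie between $2$ and $2q$. Let $\Lambda_0$ be the Schur complement of its Laplacian on the points. Fix a nontrivial additive character $\chi:\F_q\to\{\pm1\}$, and put $\bm\varphi_{\xi,\eta}(x,y)=\chi(\xi x+\eta y)$.

\begin{lemma}\label{lem:skeleton}
Let $Z=[0,\frac1{16q}]^{2q-2}$, with coordinates $z_\eta$ and $z'_\xi$ indexed by nonzero $\eta,\xi\in\F_q$. There are weights $s_a,t_a\in[\frac1{4q},2]$, depending continuously on $z\in Z$, for which $\bm\varphi_{\xi,\eta}$ is an eigenvector of $\Lambda_0$ with eigenvalue
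\[
q+\tfrac12+z_\eta\quad\text{if }\eta\ne0,\qquad\qquad
q+\tfrac12+z'_\xi\quad\text{if }\eta=0,\ \xi\ne0.
\]
\end{lemma}

\begin{proof}
Put $\hat s_\xi=\sum_{a\ne0}s_a(1-\chi(a\xi))$, and define $\hat t_\eta$ in the same way.

Suppose that $\eta\neq0$. Then $\bm\varphi_{\xi,\eta}$ is constant on each line of slope $\xi/\eta$, and sums to zero on every other line and on every column. Its harmonic extension vanishes on those other lines and on the columns. The lines therefore contribute $q-1$ to the eigenvalue, the columns contribute $1$, and the edges between points contribute $\hat t_\eta$. The eigenvalue is $q+\hat t_\eta$.

Suppose that $\eta=0$ and $\xi\ne0$. The harmonic extension vanishes on all lines and equals $q\chi(\xi x)/(q+\hat s_\xi)$ on column $x$. The eigenvalue is $q+\hat s_\xi/(q+\hat s_\xi)$.

Thus we need
\[
\hat t_\eta=\frac12+z_\eta,\qquad \hat s_\xi=q\,\frac{1+2z'_\xi}{1-2z'_\xi}.
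\]
By Fourier inversion, these values are attained by $s_a=-\frac1q\sum_{\xi\ne0}\hat s_\xi\chi(a\xi)$ and the analogous $t_a$. For $z=0$ this gives $s_a=1$ and $t_a=\frac1{2q}$. In general,
\[
|s_a-1|\le\max_{\xi\ne0}|\hat s_\xi-q|<\frac12,\qquad
\Big|t_a-\frac1{2q}\Big|\le\max_{\eta\ne0} z_\eta\le\frac1{16q}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $q\ge2$ be a power of two. There is a connected graph $\HH$ with at most $8q^3$ vertices, maximum degree three, and weights in $[\frac1{4q},2^{10}q^4]$, containing a set $T$ of $q^2$ vertices of degree two, such that
\begin{equation}\label{eq:exactstar}
\langle L^+\bm b,\bm b'\rangle=\frac{\langle\bm b,\bm b'\rangle}{q+1/2}
\qquad\text{for all }\bm b,\bm b'\perp\one\text{ supported on }T.
\end{equation}
In particular, the vertices of $T$ are star-like.
\end{theorem}

\begin{proof}
The maps $(x,y)\mapsto(x+a,\,y+bx+c)$ form a group $\mathcal G$ of order $q^3$. It acts on $\Sk$ and preserves the weights, for every $z\in Z$.

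Choose a vertex $v$ in each orbit, and apply Lemma~\ref{lem:tree} to the action of its stabilizer on the edges at $v$. Transport the resulting tree to the rest of the orbit by $\mathcal G$. Now replace every vertex of $\Sk$ by its tree, and let every edge of $\Sk$ join the two leaves that correspond to it. Give all tree edges the weight $W=2^{10}q^4$. The resulting graph $\HH$ has maximum degree three and at most $4\cdot2q^3$ vertices, and $\mathcal G$ acts on it. Let $T$ consist of the roots of the trees of the points, and let $\Lambda$ be the Schur complement of $L$ on $T$.

We first compare $\Lambda$ with $\Lambda_0$. Contracting the trees does not increase the energy of a flow, so $\Lambda_0^+\preceq\Lambda^+$. Conversely, let $f$ be a flow in $\Sk$ whose net outflow is supported on the points. It extends to a flow in $\HH$ with the same net outflow on $T$ and none elsewhere, in which each tree edge carries the total current of the leaves below it. The tree of $v$ has fewer than $4q$ edges, and the squared current in each is at most $2q\sum_{e\ni v}f_e^2$. The weights of $\Sk$ are at most $2$, so the added energy is at most $32q^2\mathcal E(f)/W$. Hence
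\begin{equation}\label{eq:compare}
(1+\gamma)^{-1}\Lambda_0\preceq\Lambda\preceq\Lambda_0,\qquad\gamma=\frac{32q^2}{W}=\frac1{32q^2}.
\end{equation}

The matrix $\Lambda$ commutes with the translations, so each $\bm\varphi_{\xi,\eta}$ is an eigenvector of it. It also commutes with the maps $(x,y)\mapsto(x,y+bx)$, which carry $\bm\varphi_{\xi,\eta}$ to $\bm\varphi_{\xi+b\eta,\eta}$. For $\eta\ne0$, the eigenvalue is therefore independent of $\xi$. We may thus index the nontrivial eigenvalues of $\Lambda$ by the coordinates of $z$, and write them as the coordinates of
\[
(q+\tfrac12)\one+z-\Psi(z),
\]
where $\Psi$ is continuous. By \eqref{eq:compare}, each coordinate of $\Psi(z)$ lies between $0$ and $\gamma(q+1)\le\frac1{16q}$. So $\Psi$ maps $Z$ into itself, and Brouwer's theorem gives a fixed point. At that point all nontrivial eigenvalues of $\Lambda$ equal $q+\frac12$, which is \eqref{eq:exactstar}.
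\end{proof}

\begin{remark}
With a larger $W$, the weights can be computed by iterating $\Psi$. For a normalized character, the eigenvalues $\mu_0$ of $\Lambda_0$ and $\mu$ of $\Lambda$ are the Dirichlet energies of its harmonic extensions $u_0$ and $u$, where we regard $u_0$ as constant on the trees. Their derivatives in a weight $\omega_e$ of $\Sk$ are the squared differences of $u_0$ and of $u$ across $e$. The Dirichlet energy of $u_0-u$ is $\mu_0-\mu\le\gamma\mu_0$, so the Cauchy--Schwarz inequality gives
$\sum_e\omega_e|\partial(\mu_0-\mu)/\partial\omega_e|\le2\sqrt\gamma\,\mu_0$.
Each $\log\omega_e$ is $O(q)$-Lipschitz in $z$ for the maximum norm. Hence $\Psi$ is $O(q^2\sqrt\gamma)$-Lipschitz, and is a contraction when $W$ is a large multiple of $q^6$.
\end{remark}

\subsection{A lower bound}

We next show that the exponent in Theorem~\ref{thm:upper} cannot be lowered, however the positive weights are chosen. The first step surrounds the star-like vertices by small disjoint regions, and replaces each vertex by the current that leaves its region. We choose the regions by minimizing an energy over functions with disjoint supports. This device, and the inequality in (c) below, come from the theory of segregated configurations \cite{CL,CTV}. We add a bound on the supports and a logarithmic term, which removes all dependence on the weights.

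\begin{lemma}\label{lem:partition}
Let $\HH$ be connected, with $h$ vertices, all of degree less than $\Delta$. Suppose that $0,1,\dots,k$ satisfy \eqref{eq:starlike} and that $k>2\Delta(\Delta+1)$. Put $\sigma=4\Delta h/k$. Then there are a symmetric positive definite matrix $K$, whose inverse has nonpositive off-diagonal entries, and nonnegative vectors $\bm f_1,\dots,\bm f_k$ with sum $\one$, such that the following hold.
\begin{enumerate}
\item[(a)] Each $\bm f_i$ has at most $\sigma$ nonzero entries, and each coordinate is nonzero in at most $\Delta$ of the $\bm f_i$.
\item[(b)] For $F=(\bm f_1,\dots,\bm f_k)$, we have $F^TKF=\beta\bm\lambda\bm\lambda^T+\diag(\delta_i)$, where all $\lambda_i>0$ and all $\delta_i\le1$.
\item[(c)] At least $k/2-\Delta(\Delta+1)$ indices $i$ satisfy both $\delta_i=1$ and, entrywise, $\bm f_i\le\sum_{j\ne i}\bm f_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
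\emph{Step 1: the variational problem.}
Put $s=\lceil2h/k\rceil$ and $\alpha_i=\langle L^+(\e_i-\e_0),\e_i-\e_0\rangle-\beta$. Consider the tuples $u=(u_1,\dots,u_k)$ of nonnegative functions on the vertices that vanish at $0$ and have disjoint supports, each of size at most $s$. Write $\hat u_i=u_i-\sum_{j\ne i}u_j$. Fix $M>h\sqrt{2\max_vL_{vv}}$, and minimize
\begin{equation}\label{eq:functional}
\sum_{e=(x,y)}\omega_e\|u(x)-u(y)\|_1^2+\sum_{i=1}^k\big(\alpha_i\lambda_i^2-2\lambda_i\hat u_i(i)-2\log\lambda_i\big)
\end{equation}
over these tuples and over $\bm\lambda\in(0,M]^k$. A minimizer exists: the tuples form a closed set, the first sum is at least a positive multiple of $\|u\|^2$, and $-\log\lambda_i\to\infty$ as $\lambda_i\to0$. Differentiating in $\lambda_i$ gives
\begin{equation}\label{eq:delta}
\delta_i:=\alpha_i\lambda_i^2-\lambda_i\hat u_i(i)\le1,\qquad\text{with equality if }\lambda_i<M.
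\end{equation}

Attach a new leaf $i'$ to each vertex $i=1,\dots,k$ by an edge of resistance $\rho$. Call the new Laplacian $L_1$. Set
\[
u_i(i')=\hat u_i(i)+\rho\lambda_i,\qquad u_j(i')=0\quad(j\ne i),
\]
where $\rho$ is so large that every $u_i(i')$ is positive. Then $L_1\hat u_i(i')=\lambda_i$.

Let $x\ne0$ be an original vertex with $u(x)=t\e_i$, $t\ge0$. For every $y$ we have $\|u(x)-u(y)\|_1=|t-\hat u_i(y)|$. The new edge at $x$ contributes $-\lambda_i$ to $L_1\hat u_i(x)$ if $x=i$, and contributes $\lambda_j$ if $x=j\ne i$. It follows that the derivative of \eqref{eq:functional} in $t$ is $2L_1\hat u_i(x)$. By minimality,
\begin{align}
L_1\hat u_i(x)&=0&&\text{if }u_i(x)>0,\label{eq:el1}\\
L_1\hat u_i(x)&\ge0&&\text{if }u(x)=0\text{ and }i\text{ is unsaturated}.\label{eq:el2}
\end{align}
Here $i$ is \emph{unsaturated} if $u_i$ is positive on fewer than $s$ original vertices. At least $k-h/s\ge k/2$ indices are unsaturated.

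\emph{Step 2: the boundary currents.}
Subdivide every edge $(x,y)$ with $u_i(x)>0$ and $u_j(y)>0$, $i\ne j$, splitting its resistance in the ratio $u_i(x):u_j(y)$. Put $u=0$ at the subdivision vertices. The resulting graph has degrees at most $\Delta$. Let $L_2$ be its Laplacian, and let $X$ be the set of its vertices where $u=0$.

No edge now joins two different supports, and $L_2u_i=L_1\hat u_i$ on $\supp u_i$. By \eqref{eq:el1},
\begin{equation}\label{eq:current}
L_2u_i=\lambda_i\e_{i'}-\bm c_i,
\end{equation}
where $\bm c_i\ge0$ is supported on the neighbors of $\supp u_i$ in $X$. Summing over all vertices gives $\langle\bm c_i,\one\rangle=\lambda_i$. Each $\bm c_i$ has at most $\Delta(s+1)\le\sigma$ nonzero entries, and each vertex lies in the supports of at most $\Delta$ of them. If $i$ is unsaturated, then
\begin{equation}\label{eq:partner}
c_i(x)\le\sum_{j\ne i}c_j(x),\qquad x\in X\setminus\{0\}.
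\end{equation}
At an original vertex this is \eqref{eq:el2}. At a subdivision vertex exactly two of the currents are nonzero, and they are equal.

Let $g$ be the inverse of $L_2$ with row and column $0$ deleted, extended by a zero row and column. Subdivision does not change the potentials at the other vertices. So $g(i',j')=\beta$ for $i\ne j$, and $g(i',i')=\beta+\alpha_i+\rho$. By \eqref{eq:current}, we have $g\bm c_j=\lambda_jg\e_{j'}-u_j$. Also $\langle\bm c_i,u_j\rangle=0$. Hence
\begin{equation}\label{eq:gram}
\langle\bm c_i,g\bm c_j\rangle=\lambda_i\lambda_jg(i',j')-\lambda_ju_i(j')
=\begin{cases}\beta\lambda_i\lambda_j,&i\ne j,\\ \beta\lambda_i^2+\delta_i,&i=j.\end{cases}
\end{equation}

\emph{Step 3: few of the $\lambda_i$ equal $M$.}
For an original vertex $v$, let $\psi_v$ be the harmonic extension of $\e_v$ from the original vertices to the new graph. Then $\psi_v\ge0$, $\sum_v\psi_v=\one$, and $\langle L_2\psi_v,\psi_v\rangle=L_{vv}$.

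Suppose that $\lambda_i=M$, and choose $v$ with $\langle\bm c_i,\psi_v\rangle\ge M/h$. If also $\lambda_j=M$, $j\ne i$, then $\bm c_i-\bm c_j\perp\one$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
\[
|\langle\bm c_i-\bm c_j,\psi_v\rangle|\le\sqrt{(\delta_i+\delta_j)L_{vv}}<M/h.
\]
Thus $\supp\bm c_j$ meets $X\cap\supp\psi_v$ whenever $\lambda_j=M$. That set can contain only $v$ and the subdivision vertices on its edges, so it has at most $\Delta+1$ elements. Therefore at most $\Delta(\Delta+1)$ of the $\lambda_j$ equal $M$.

\emph{Step 4: normalization.}
Let $\bm c=\sum_i\bm c_i$ and $X_0=\supp\bm c\setminus\{0\}$. For $x,y\in X_0$, put
\[
f_i(x)=\frac{c_i(x)}{c(x)},\qquad K(x,y)=c(x)g(x,y)c(y).
\]
The inverse of the restriction of $g$ to $X_0$ is a Schur complement of a grounded Laplacian. So $K$ is positive definite and $K^{-1}$ has nonpositive off-diagonal entries. Property (a) was shown in Step 2, and (b) follows from \eqref{eq:delta} and \eqref{eq:gram}. By \eqref{eq:delta} and \eqref{eq:partner}, every unsaturated $i$ with $\lambda_i<M$ satisfies the conditions in (c).
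\end{proof}

The second step uses the heat semigroup of $K^{-1}$ to remove the large rank-one term in (b) while keeping nonnegative entries. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the sum of the singular values.

\begin{theorem}\label{thm:lower}
For every $\Delta$ there is a constant $c_\Delta>0$ with the following property. A connected graph with positive weights, degrees less than $\Delta$, and $k+1\ge3$ star-like vertices has at least $c_\Delta k^{3/2}/\sqrt{\log k}$ vertices.
\end{theorem}

\begin{proof}
We may assume that $k\ge4\Delta(\Delta+1)$, and apply Lemma~\ref{lem:partition}. Let $\mathcal I$ be the set of indices in (c), so that $|\mathcal I|\ge k/4$. The matrix $F$ has row sums $1$ and column sums at most $\sigma$. Thus $\|F\|^2\le\sigma$, and $K$ has order at most $k\sigma$.

Testing (b) on $\e_i/\lambda_i-\e_j/\lambda_j$ shows that at most one $\delta_i$ is negative. Choose $i_0$ with $\delta_{i_0}$ smallest, let $Q$ be the orthogonal projection onto $\{\bm\lambda,\e_{i_0}\}^\perp$, and put $D=\diag(\max(\delta_i,0))$. For $R=K^{1/2}FQ$ we have
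\begin{equation}\label{eq:R}
R^TR=QDQ\preceq I.
\end{equation}

Let $H_t=\exp(-tK^{-1})$ for $t\ge0$. This matrix satisfies $0\preceq H_t\preceq I$. It is also entrywise nonnegative, because $K^{-1}$ has nonpositive off-diagonal entries. Put $\nu(t)=\tr H_t$. By (a), we have $\sum_if_i(x)^2\ge1/\Delta$ for every $x$. Since $I-Q$ has rank two, nonnegativity and \eqref{eq:R} give
\[
\frac{\nu(t)}{\Delta}\le\tr(F^TH_tF)\le2\sigma+\tr(R^TK^{-1}H_tR)\le2\sigma+\tr(K^{-1}H_t)=2\sigma-\nu'(t).
\]
It follows that $\nu(t)\le2\Delta\sigma+k\sigma e^{-t/\Delta}$. For $\tau=\Delta\log k$, we obtain $\nu(\tau)\le(2\Delta+1)\sigma$.

Now define
\[
S=F^T\Big(\int_0^\tau H_t\,dt\Big)F=F^T(K-KH_\tau)F,\qquad E=S-D.
\]
We have $0\preceq S\preceq\sigma\tau I$ and $0\preceq D\preceq I$, so $\|E\|\le\sigma\tau$. By \eqref{eq:R}, $QEQ=-R^TH_\tau R$, so $\|QEQ\|_*\le\nu(\tau)$. In the identity $E=QEQ+(I-Q)E+QE(I-Q)$, each of the last two terms has rank at most two. Hence
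\begin{equation}\label{eq:nuclear}
\|E\|_*\le(2\Delta+1)\sigma+4\sigma\tau.
\end{equation}

Write $i\sim j$ if $i\ne j$ and the supports of $\bm f_i$ and $\bm f_j$ meet. For $i\in\mathcal I$, property (c) gives $\bm f_i\le\sum_{j\sim i}\bm f_j$. As $H_t$ is nonnegative, this implies $S_{ii}\le\sum_{j\sim i}S_{ij}$.

Define a matrix $Y$ by $Y_{ii}=-1$ and $Y_{ij}=1$ for $i\in\mathcal I$ and $j\sim i$, with all other entries zero. Then $\tr(Y^TS)\ge0$ and $\tr(Y^TD)=-|\mathcal I|$. By (a), the absolute row and column sums of $Y$ are at most $\Delta\sigma$, so $\|Y\|\le\Delta\sigma$. Together with \eqref{eq:nuclear}, this yields
\[
\frac k4\le\tr(Y^TE)\le\|Y\|\,\|E\|_*\le\Delta\sigma^2\,(2\Delta+1+4\Delta\log k).
\]
Substituting $\sigma=4\Delta h/k$ gives the bound on $h$.
\end{proof}

\section{Splitting All Vertices}

Let $\G=(V,E,\omega)$ be connected, with $n\ge2$ vertices, degrees $d_v$, and Laplacian $A$. A \emph{disaggregation} $\G_D$ is formed from disjoint connected graphs $\HH_v$, $v\in V$, which may be single vertices. Each edge $e=(u,v)$ of $\G$ keeps its weight, and now joins a vertex $p(u,e)$ of $\HH_u$ to a vertex $p(v,e)$ of $\HH_v$. The edges of the $\HH_v$ are called \emph{internal}. We denote the Laplacians of $\HH_v$ and $\G_D$ by $L_v$ and $A_D$, and the number of vertices of $\G_D$ by $N$. As in \cite{HUZ}, we have $A=P^TA_DP$, where $P$ copies the value at $v$ to all of $\HH_v$.

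An \emph{averaging operator} is an $n\times N$ matrix $\Pi$ whose row $v$ is a probability vector $\bm\pi_v$ supported on $\HH_v$. For edges $e,e'$ at $v$, put
\[
\Gamma_v(e,e')=\big\langle L_v^+(\e_{p(v,e)}-\bm\pi_v),\,\e_{p(v,e')}-\bm\pi_v\big\rangle.
\]
For a flow $f$ on $\G$, let $\bm f^v$ be the vector of currents leaving $v$ along its edges, and set
\[
\mathcal E_{\rm int}(f)=\sum_{v\in V}\langle\Gamma_v\bm f^v,\bm f^v\rangle.
\]

\begin{lemma}\label{lem:energy}
For every $\bm b\perp\one$, we have
\[
\langle A_D^+\Pi^T\bm b,\Pi^T\bm b\rangle=\min_f\big(\mathcal E(f)+\mathcal E_{\rm int}(f)\big),
\]
where $f$ ranges over the flows on $\G$ with net outflow $\bm b$.
\end{lemma}

\begin{proof}
A flow on $\G_D$ with net outflow $\Pi^T\bm b$ consists of such a flow $f$ and, for each $v$, a flow on $\HH_v$ with net outflow
\[
b_v\bm\pi_v-\sum_{e\ni v}f^v_e\,\e_{p(v,e)}=-\sum_{e\ni v}f^v_e\,(\e_{p(v,e)}-\bm\pi_v).
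\]
By Thomson's principle, the least energy of the latter flow is $\langle\Gamma_v\bm f^v,\bm f^v\rangle$. The same principle, applied to $\G_D$, gives the formula.
\end{proof}

Large internal weights make $\mathcal E_{\rm int}$ small. We instead make it an exact multiple of $\mathcal E$.

\begin{theorem}\label{thm:exact}
For every $\theta>0$, there are a disaggregation of $\G$ with maximum degree three and $N\le65\sum_v(d_v+1)^{3/2}$, and an averaging operator, such that $\mathcal E_{\rm int}=2\theta\,\mathcal E$. Consequently,
\[
\langle\Pi A_D^+\Pi^T\bm b,\bm b\rangle=(1+2\theta)\langle A^+\bm b,\bm b\rangle,\qquad\bm b\perp\one.
\]
The construction depends on $\theta$ only through a common factor $1/\theta$ in the internal weights. If $\G$ is unweighted, the ratio of any two weights in $\HH_v$ is $O(d_v^{5/2})$.
\end{theorem}

\begin{proof}
Fix $v$, let $\omega_1,\dots,\omega_d$ be the weights of its edges, and put $r=d+1$. Let $q$ be the least power of two with $q^2\ge r$, so that $2\le q<2\sqrt r$. Take the graph of Theorem~\ref{thm:upper}. Multiply its weights by a common factor, so that the constant $(q+\frac12)^{-1}$ in \eqref{eq:exactstar} becomes $a=\theta/(2\max_i\omega_i)$.

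Choose vertices $0,1,\dots,d$ in $T$, and define
\[
\bm\pi_v=\frac1{\sqrt r}\,\e_0+\frac1{r+\sqrt r}\sum_{i=1}^d\e_i.
\]
This is a probability vector, and $\|\bm\pi_v\|^2=2/(r+\sqrt r)$. Hence the vectors $\e_i-\bm\pi_v$, $1\le i\le d$, are orthonormal.

For each $i=1,\dots,d$, join $i$ to a new vertex by an edge of resistance $\theta/\omega_i-a>0$, and attach the $i$-th edge of $v$ to that new vertex. This defines $\HH_v$. It has at most $8q^3+d\le65r^{3/2}$ vertices, and their degrees in $\G_D$ are at most three. The $i$-th new edge adds its resistance to the $i$-th diagonal entry of $\Gamma_v$ and affects no other entry. By \eqref{eq:exactstar},
\[
\Gamma_v=aI+\diag(\theta/\omega_i-a)=\theta\diag(1/\omega_i).
\]
Every edge has two ends, so $\mathcal E_{\rm int}=2\theta\,\mathcal E$. Lemma~\ref{lem:energy} now gives the stated identity.

All internal resistances are proportional to $\theta$. If $\G$ is unweighted, every weight of $\HH_v$, divided by $2/(\theta(q+\frac12))$, lies in $[\frac1{4q},2^{10}q^4]$. The ratio of two such weights is at most $2^{12}q^5$.
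\end{proof}

\section{Preconditioning Without Loss}

Given a symmetric positive definite matrix $B_D$ and an averaging operator $\Pi$, we set
\[
B=\Pi B_D\Pi^T.
\]
This is the usual form of an auxiliary space preconditioner without smoothing \cite{Xu}. When every $\bm\pi_v$ is uniform, it is the preconditioner of \cite[Theorem 12]{HUZ}. The condition number $\kappa(BA)$ is the ratio of the largest to the smallest nonzero eigenvalue of $BA$. These two eigenvalues are the extreme values of $\langle B\bm b,\bm b\rangle/\langle A^+\bm b,\bm b\rangle$ over nonzero $\bm b\perp\one$.

\begin{theorem}\label{thm:general}
Let $\G_D$ be any disaggregation and $\Pi$ any averaging operator. If $\beta_0\mathcal E\le\mathcal E_{\rm int}\le\beta_1\mathcal E$ on all flows, where $\beta_0\ge0$, then
\[
\kappa(BA)\le\frac{1+\beta_1}{1+\beta_0}\,\kappa(B_DA_D).
\]
\end{theorem}

\begin{proof}
Let $m_0\le m_1$ be the extreme nonzero eigenvalues of $B_DA_D$. If $\bm b\perp\one$, then $\Pi^T\bm b\perp\one$. Lemma~\ref{lem:energy} and Thomson's principle give
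\[
m_0(1+\beta_0)\langle A^+\bm b,\bm b\rangle\le\langle B_D\Pi^T\bm b,\Pi^T\bm b\rangle\le m_1(1+\beta_1)\langle A^+\bm b,\bm b\rangle.\qedhere
\]
\end{proof}

The estimate \eqref{eq:old} is an instance of the case $\beta_0=0$. To see this, let $\Gamma_v^0$ denote $\Gamma_v$ computed with unit internal weights, and let $n_e$ be the number of ends of $e$ whose local graph has more than one vertex.

\begin{corollary}\label{cor:old}
Suppose that, for every $v$, each weight in $\HH_v$ is at least
\[
w_v=(1+\epsilon^{-1})\sum_{e\ni v}n_e\omega_e\Gamma_v^0(e,e).
\]
Then $\kappa(BA)\le\big(1+\frac{\epsilon}{1+\epsilon}\big)\kappa(B_DA_D)$.
\end{corollary}

\begin{proof}
If $w_v=0$, then $\Gamma_v=0$. Otherwise $\Gamma_v\preceq\Gamma_v^0/w_v$, and the Cauchy--Schwarz inequality gives
\[
\langle\Gamma_v\bm f^v,\bm f^v\rangle\le\frac1{w_v}\Big(\sum_{e\ni v}|f_e|\,\Gamma_v^0(e,e)^{1/2}\Big)^2\le\frac{\epsilon}{1+\epsilon}\sum_{e\ni v}\frac{f_e^2}{n_e\omega_e}.
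\]
Summing over $v$ shows that we may take $\beta_1=\epsilon/(1+\epsilon)$.
\end{proof}

For uniform $\bm\pi_v$, the numbers $\Gamma_v^0(e,e)$ are the constants $W_k^j$ of \cite{HUZ}, and the hypothesis of Corollary~\ref{cor:old} is that of \cite[Lemma 7]{HUZ}.

We call the pair $(\G_D,\Pi)$ \emph{lossless} if
\[
\kappa(BA)\le\kappa(B_DA_D)\qquad\text{for every symmetric positive definite }B_D.
\]

\begin{theorem}\label{thm:main}
Let $\G$ be a connected graph with positive weights and at least two vertices.
\begin{enumerate}
\item[(i)] There is a lossless pair $(\G_D,\Pi)$ in which $\G_D$ has positive weights, maximum degree three, and
\[
N\le65\sum_{v\in V}(d_v+1)^{3/2}.
\]
The pair remains lossless when all internal weights are multiplied by a common positive number.
\item[(ii)] If $\G$ is a tree, then every lossless pair in which $\G_D$ has positive weights and degrees less than $\Delta$ satisfies
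\[
N\ge c'_\Delta\sum_{v\in V}\frac{d_v^{3/2}}{\sqrt{\log2d_v}},
\]
where $c'_\Delta>0$ depends only on $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:general} to the construction of Theorem~\ref{thm:exact}, with $\beta_0=\beta_1=2\theta$. Rescaling the internal weights only changes $\theta$.

For (ii), take $B_D=A_D^++\one\one^T$. Then $\kappa(B_DA_D)=1$, and so $\kappa(BA)=1$. Thus $\langle A_D^+\Pi^T\bm b,\Pi^T\bm b\rangle$ is a constant multiple of $\langle A^+\bm b,\bm b\rangle$ on $\one^\perp$. On a tree, a flow is determined by its net outflow. By Lemma~\ref{lem:energy}, the quadratic form $\mathcal E_{\rm int}$ is therefore a multiple of the diagonal form $\mathcal E$. For distinct edges $e,e'$ at $v$, the coefficient of $f_ef_{e'}$ in $\mathcal E_{\rm int}$ is $\pm2\Gamma_v(e,e')$. So every $\Gamma_v$ is diagonal.

The edges at $v$ are attached to at least $d_v/\Delta$ distinct vertices of $\HH_v$. Call these vertices $0,1,\dots,k$. The vectors $\e_i-\bm\pi_v$ are pairwise orthogonal with respect to $L_v^+$, so
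\[
\langle L_v^+(\e_i-\e_0),\e_j-\e_0\rangle=\langle L_v^+(\e_0-\bm\pi_v),\e_0-\bm\pi_v\rangle,\qquad1\le i<j\le k.
\]
Hence these vertices are star-like. If $d_v\ge3\Delta$, then $k\ge\max(2,d_v/(2\Delta))$, and Theorem~\ref{thm:lower} shows that $\HH_v$ has at least $c'_\Delta d_v^{3/2}/\sqrt{\log2d_v}$ vertices. If $d_v<3\Delta$, the same holds after decreasing $c'_\Delta$, because $\HH_v$ is nonempty. Summing over $v$ proves (ii).
\end{proof}

If the number of vertices of degree $j$ is $O(nj^{-\gamma})$ for a fixed $\gamma>5/2$, then Theorem~\ref{thm:main}(i) gives $N=O(n)$. Such power law graphs therefore have lossless disaggregations of maximum degree three and linear size. Part (ii), applied to a star, shows that linear size is impossible in general.

Part (i) prescribes the local graphs, splits every vertex, and uses nonuniform averages. For local graphs that are given in advance, the applicable result is Theorem~\ref{thm:general}. We do not know whether the factor $\sqrt{\log 2d_v}$ between the two bounds can be removed.

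\end{document}
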